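\documentclass{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\dom{\mathcal{D}}
\def\Hinf{\mathcal{H}_\infty}
\def\lmax{\lambda_{\max}}
\def\smax{\sigma_{\max}}
\def\ii{\mathrm{i}}
\def\e{\mathrm{e}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{On the Worst-Case Complexity of Level-Set Methods\\ for Univariate Max Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Since 1990, the $\Hinf$ norm has been computed by a level-set iteration whose local quadratic convergence rests on the smoothness of the largest singular value at maximizers. We determine the worst case of this iteration in exact arithmetic. For systems of order $n\geq10$, relative tolerance $\eps\leq(10n)^{-2}$, and starting values within a factor $2n+1$ of the norm, it is $\Theta(n\log(1/\eps))$ steps, of order $n$ times as many as bisection. We then replace the midpoint used by the iteration with two slope-weighted means. For every continuous semialgebraic function of one variable, smooth or not, whose initial upper level set is compact, the new iteration reduces the initial error by a factor $\eps$ in $O(\log\log(1/\eps))$ steps. The constant is polynomial in the degree and independent of the coefficients. Finally, consider deterministic methods that see only the largest singular value function and whose total number of queries is bounded independently of the number of inputs. We show that $\Theta(\min\{n,\log(1/\eps)\})$ level sets are necessary and sufficient for them to compute a norm known to lie in $[1,2]$.
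\end{abstract}

\section{Introduction}

Let $\dom\subseteq\R$ be an open interval and let $f:\dom\to\R$ be continuous, with finite supremum $f_*$. The main example is $f=\lmax\circ H$, the largest eigenvalue of a Hermitian matrix family. Let $\mu_0\leq f_*$ and $\delta>0$ be given. We assume throughout that $\{f\geq\mu_0+\delta\}$ is compact and that arithmetic is exact. A \emph{level-set iteration} repeats the following step for $k=0,1,2,\ldots$\,:
\begin{enumerate}
\item Set $\gamma_k=\mu_k+\delta_k$, where $\delta_k\geq\delta$ is the tolerance, and compute the open intervals that make up $\{f>\gamma_k\}$. If there are none, stop, since $\mu_k\leq f_*\leq\mu_k+\delta_k$.
\item Evaluate $f$ at one or more \emph{trial points} in each interval, and let $\mu_{k+1}$ be the largest value found.
\end{enumerate}
A relative tolerance $\eps$ corresponds to $\delta_k=\eps\mu_k$ and $\delta=\eps\mu_0$. Note that $\gamma_{k+1}>\gamma_k+\delta$. The number of bits to be gained is
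\begin{equation}
L=\log_2\Bigl(2+\frac{f_*-\mu_0}{\delta}\Bigr).
\end{equation}
In applications, each level set requires a large nonsymmetric eigenvalue problem, which typically dominates the cost. We therefore count steps.

Level sets were first used for bisection \cite{Bye88,BBK89}, which takes about $L$ steps. Boyd and Balakrishnan \cite{BB90} and Bruinsma and Steinbuch \cite{BS90} took the midpoints as trial points, and this became the standard algorithm. Its local quadratic convergence was derived in \cite{BB90} from a regularity theorem. In the form given by Mitchell and Overton \cite{MO21}, it says that for analytic $H$, the function $\lmax\circ H$ is $\mathcal{C}^2$ near its maximizers whatever the eigenvalue multiplicity. The iteration has since been accelerated by cubic interpolation \cite{GVV98} and by local optimization \cite{BM18}, and carried over to the numerical radius \cite{MO05,Mit20}; see \cite{NP26} for a recent survey. The superlinear rates in this literature are asymptotic, and the neighborhood in which they apply depends on the data. They do not say whether the iteration is faster than bisection, for a given tolerance, on all problems of a given size.

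We answer this question. We first prove a uniform version of the regularity theorem for rational families, and deduce that the midpoint iteration takes $O(nL)$ steps on every system of order $n$. An example shows that this is sharp for small tolerances, so smoothness at maximizers is not sufficient for a fast worst-case rate. Nor is it necessary: with two different trial points, $O(\log L)$ steps suffice uniformly over all continuous semialgebraic functions of a given degree. We also prove a lower bound for a general class of deterministic level-set methods, which shows that some dependence on the size of the problem is unavoidable for them.

Our results concern level-set methods only. One can instead eliminate the variable $t$ algebraically, in the spirit of \cite{BP11}, and then approximate the roots of a polynomial, for which Renegar \cite{Ren87} obtained doubly logarithmic arithmetic complexity.

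\section{Uniform properties of the largest eigenvalue at maximizers}
\label{sec:uniform}

By a \emph{rational Hermitian family of order $d$} we mean
\begin{equation}
\label{eq:family}
H(t)=H_0+U(tI-T)^{-1}V,
\end{equation}
where $T\in\C^{d\times d}$ has no real eigenvalues and $H(t)$ is Hermitian for real $t$. The size of $H(t)$ is arbitrary, and $\|\cdot\|$ is the spectral norm. We need the following classical property of Newton polygons; see \cite{Ost40}, and \cite{GS09} for their use with matrix polynomials.

\begin{lemma}
\label{lem:polygon}
Let $W(\tau)=\sum_{j=0}^dW_j\tau^j$ be a nonzero matrix polynomial, and let
\[
\psi_W(y)=\max_{j:\,W_j\neq0}\bigl(\log_2\|W_j\|-jy\bigr).
\]
If $\Delta\geq4$ and $\psi_W$ is affine on $[y-\Delta,y+\Delta]$, then for $|\tau|=2^{-y}$,
\[
\bigl|\,2^{-\psi_W(y)}\|W(\tau)\|-1\bigr|\leq\tfrac{32}{15}\,2^{-\Delta}.
\]
\end{lemma}
\begin{proof}
One index $k$ attains the maximum on the whole interval. Compare index $j$ with $k$ at $y-\Delta$ if $j>k$, and at $y+\Delta$ if $j<k$. This gives $\|W_j\tau^j\|\leq2^{-|j-k|\Delta}\|W_k\tau^k\|$. Now sum over $j\neq k$.
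\end{proof}

\begin{theorem}
\label{thm:uniform}
Let $f=\lmax\circ H$, with $H$ a rational Hermitian family of order $d$, and let $x$ be a global maximizer with $f(x)>\lmax(H_0)$. There are a set $S\subset\R$ of at most $2d$ points and a continuous piecewise affine function $\phi$, with integer slopes and breakpoints in $S$, such that
\begin{equation}
\label{eq:uniform}
\bigl|\,2^{\phi(y)}\bigl(f(x)-f(x\pm2^{-y})\bigr)-1\bigr|\leq5\cdot2^{-\Delta}
\end{equation}
holds for both signs whenever $\dist(y,S)\geq\Delta\geq4$.
\end{theorem}
\begin{proof}
Let $Z=(f(x)I-H_0)^{-1}$ and $p(\tau)=\det((x+\tau)I-T-VZU)$. Where $p(\tau)\neq0$, the Woodbury formula gives
\[
\bigl(f(x)I-H(x+\tau)\bigr)^{-1}=Z+ZU\bigl((x+\tau)I-T-VZU\bigr)^{-1}VZ=\frac{W(\tau)}{p(\tau)},
\]
with $W$ a matrix polynomial of degree $d$. For real $\tau$ the matrix being inverted is positive semidefinite, so
\[
f(x)-f(x+\tau)=\frac{|p(\tau)|}{\|W(\tau)\|}.
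\]
Each of $\psi_W$ and $\psi_p$ has at most $d$ breakpoints. Let $S$ be the set of all of them and let $\phi=\psi_W-\psi_p$. By Lemma~\ref{lem:polygon}, the left side of \eqref{eq:uniform} is at most $2\eta/(1-\eta)$, where $\eta=\frac{32}{15}2^{-\Delta}\leq\frac2{15}$. This is less than $5\cdot2^{-\Delta}$.
\end{proof}

As $y\to\infty$, Theorem~\ref{thm:uniform} says that $f(x)-f(x+\tau)=c|\tau|^j(1+O(|\tau|))$, with the same $c$ and $j$ on both sides of $x$. This is the symmetry behind local quadratic convergence. The additional information is that such an expansion holds, with absolute constants, away from at most $2d$ exceptional scales. We combine it with the shrinking of the intervals, which is the usual argument for global convergence \cite{BB90}.

\begin{theorem}
\label{thm:upper}
Let $f=\lmax\circ H$, with $H$ a rational Hermitian family of order $d$, and let $K>1$. Suppose that the trial points cut each interval $(a,b)$ into pieces of length at most $(b-a)/K$. Then the number of steps is at most
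\[
2+(4d+1)\Bigl(1+\frac{2L+9}{\log_2K}\Bigr).
\]
In particular, the midpoint iteration takes $O(dL)$ steps.
\end{theorem}
\begin{proof}
We may assume that $f_*>\gamma_0$. By compactness, $f_*>\lmax(H_0)$ and there is a global maximizer $x$. Let $0,\ldots,k_1$ be the steps at which the iteration does not stop. Put $R=f_*-\mu_0$ and $s_k=f_*-\gamma_k$. For $k<k_1$ we have $\delta<s_k<R$, and distinct $s_k$ differ by more than $\delta$.

Let $I_k$ be the interval containing $x$ at step $k$, and let $2^{-y_k}$ be the distance from $x$ to its farther endpoint. Then $|I_k|/2\leq2^{-y_k}\leq|I_k|$. Since $I_{k+1}\subset I_k$ contains no trial point of step $k$, we have $|I_{k+1}|\leq|I_k|/K$, and so
\begin{equation}
\label{eq:spacing}
y_{k+j}\geq y_k+j\log_2K-1.
\end{equation}

Consider the indices $k<k_1$ for which $\dist(y_k,S)\geq L+4$ and $y_k$ lies in a given component of $\R\setminus S$. By Theorem~\ref{thm:uniform},
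\[
|2^{\phi(y_k)}s_k-1|\leq\eta,\qquad\text{where}\quad\eta=\frac5{16}\cdot\frac{\delta}{R+2\delta}\leq\frac5{32}.
\]
If $\phi$ is constant on the component, any two of these $s_k$ differ by at most $2\eta R/(1-\eta)<\delta$, so there is at most one such index. Otherwise $|\phi'|\geq1$, and any two of the $y_k$ differ by at most
\[
\log_2\frac R\delta+\log_2\frac{1+\eta}{1-\eta}\leq L+1.
\]
Hence all $y_k$ with $k<k_1$ lie in at most $4d+1$ intervals of length $2L+8$, one for each point of $S$ and one for each component of $\R\setminus S$. By \eqref{eq:spacing}, each interval accounts for at most $1+(2L+9)/\log_2K$ indices. The number of steps is $k_1+2$.
\end{proof}

\section{An example for which the standard iteration is slower than bisection}
\label{sec:example}

For $0<\theta\leq\frac12$, call a choice of trial points \emph{$\theta$-central} if, in each interval $(a,b)$, they all have distance at least $\theta(b-a)$ from both endpoints. The midpoint is $\frac12$-central. The maximizer of the cubic Hermite interpolant used in \cite{GVV98} is $\frac13$-central. Indeed, on $(0,1)$ the derivative of the interpolant is $\alpha(1-t)(1-3t)+\beta t(2-3t)$ with $\alpha,\beta\geq0$. (If both slopes vanish or one does not exist, we take the midpoint.)

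\begin{theorem}
\label{thm:example}
Let $n\geq10$ and $0<\eps\leq(10n)^{-2}$. There is a real stable scalar transfer function $G$ of order at most $n$, with $|G(\infty)|=1\leq|G(\ii t)|\leq\sqrt2$, that has the following property. On $f(t)=|G(\ii t)|$, every $\theta$-central iteration with $\mu_0=1$ and relative tolerance $\eps$ takes at least
\[
\frac{n\log(1/\eps)}{55\log(4/\theta)}
\]
steps.
\end{theorem}
\begin{proof}
Let $r=\lfloor n/2\rfloor-1$ and $M=(24r\eps)^{-1/2}$. The assumptions give $r-3\geq n/11$, $M^4>20r$, and $M\geq\eps^{-1/5}$. Define a staircase with a notch at the origin by
\[
\varphi(u)=\frac1r\sum_{j=1}^r\chi(u/M^j)-\chi(u),\qquad\text{where}\quad\chi(u)=\frac1{1+u^2}.
\]
Then $\varphi$ is even, $\varphi(0)=0$, $0\leq\varphi<1$, and $\varphi(u)\leq M^{2r}/u^2$. With $w=u^2$,
\[
(1+w)^2\,\frac{d\varphi}{dw}=1-\frac1r\sum_{j=1}^rM^{2j}\Bigl(\frac{1+w}{M^{2j}+w}\Bigr)^2
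\]
is strictly decreasing, so $\varphi$ is unimodal on $(0,\infty)$.

For $z\geq1$ we have $\chi(z)-\chi(2z)\geq3/(10z^2)$. If $M^3\leq v\leq M^r$, then $v/M^j\in[1,M]$ for some $j\in\{1,\ldots,r\}$, and therefore
\begin{equation}
\label{eq:drop}
\varphi(v)-\varphi(2v)\geq\frac3{10rM^2}-\frac1{M^6}>\frac1{4rM^2}=6\eps.
\end{equation}

Let $u(t)=2M^r\eps^{-1/2}(t^2-1)$. The function $1+\varphi(u(t))$ is rational of degree $2r+2\leq n$ in $t^2$, and it is positive and finite on $\R\cup\{\infty\}$. By spectral factorization, it equals $|G(\ii t)|^2$ for a real stable $G$ of that order.

Put $\beta_k=\gamma_k^2-1>\eps$. If $\{f>\gamma_k\}$ is not empty, it consists of four intervals contained in $\{|t^2-1|<\frac12\}$. The function $|u|$ maps each of them monotonically onto the same interval $(a_k,b_k)$, with a derivative whose modulus varies by a factor less than two. Thus every trial point satisfies $|u|\geq\theta b_k/2$.

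Let $v_k=(\theta/4)^kM^r$. We claim that $\beta_k<\varphi(v_k)$ as long as $v_k\geq M^3$. For $k=0$ this follows from $\beta_0\leq3\eps$ and \eqref{eq:drop}. Suppose that it holds for $k$ and that $v_{k+1}\geq M^3$. Then $b_k>v_k$, so the trial points satisfy $|u|>2v_{k+1}$. By \eqref{eq:drop} and unimodality, $\varphi$ decreases beyond $2v_{k+1}$. Hence
\[
\beta_{k+1}=(1+\eps)^2\mu_{k+1}^2-1\leq\varphi(2v_{k+1})+6\eps<\varphi(v_{k+1}),
\]
which proves the claim. The iteration therefore cannot stop while $k\leq(r-3)\log M/\log(4/\theta)$.
\end{proof}

\begin{remark}
In this example $f$ is real analytic, so the slow convergence has nothing to do with multiple singular values. The geometric and harmonic means of the endpoints are $\frac13$-central here and do no better. Local optimization as in \cite{BM18} does remove this particular difficulty; its limits are addressed by Theorem~\ref{thm:all}.
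\end{remark}

\section{A uniformly fast iteration that needs no smoothness at maximizers}
\label{sec:two}

We say that the continuous function $f$ has \emph{degree at most $N$} if $P(t,f(t))=0$ on $\dom$ for some nonzero real polynomial $P$ of total degree at most $N$. Every continuous semialgebraic function has finite degree. Such a function may have a kink or a cusp at its maximizer, or be flat to different orders on the two sides.

For an interval $(a,b)$, let $\alpha=|f'(a)|$ and $\beta=|f'(b)|$. The \emph{two-point iteration} uses the trial points
\begin{equation}
\label{eq:points}
t_1=\frac{\alpha a+\beta b}{\alpha+\beta}
\qquad\text{and}\qquad
t_2=\frac{\sqrt\alpha\,a+\sqrt\beta\,b}{\sqrt\alpha+\sqrt\beta}.
\end{equation}
If a slope is zero or does not exist, it uses the midpoint instead. The iteration needs neither $P$ nor $N$. The slopes are the data already used in \cite{GVV98}, and $t_1$ is where the two tangents meet, as in Kelley's cutting-plane method \cite{Kel60}. The purpose of $t_2$ is to make progress when the slopes are very unequal.

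\begin{theorem}
\label{thm:two}
There is an absolute constant $C$ such that, for every continuous $f$ of degree at most $N$ with $\{f\geq\mu_0+\delta\}$ compact, the two-point iteration stops within
\[
CN^8\,(N^2+\log L)
\]
steps. The same holds if further trial points are added.
\end{theorem}

We may assume that $f_*>\gamma_0$. Fix a global maximizer $x$, and for $\gamma_0\leq\gamma<f_*$ let $(a,b)$ be the interval of $\{f>\gamma\}$ that contains $x$. We follow its endpoints as the level rises. Given a smooth parametrization $\gamma=\gamma(y)$ with $\gamma'>0$, write
\[
u=\frac{da}{dy},\qquad v=-\frac{db}{dy},\qquad\ell=b-a,\qquad\rho=\log\frac uv.
\]
Since $u/v=\beta/\alpha$, the trial points are $t_1=a+\ell u/(u+v)$ and $t_2=a+\ell\sqrt u/(\sqrt u+\sqrt v)$. We will work on ranges of $y$ on which $a$ and $b$ are smooth and
\begin{equation}
\label{eq:regular}
u,v>0,\qquad u+v\leq M\ell,\qquad|\rho'|\leq M.
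\end{equation}
The first lemma shows that $t_1$ makes a long step if $\rho$ is nearly constant, and that $t_2$ does so if $|\rho|$ is large.

\begin{lemma}
\label{lem:step}
Suppose that \eqref{eq:regular} holds on $[y,y+h]$, and let $t_1,t_2$ be the trial points at level $\gamma(y)$.
\begin{enumerate}
\item[(i)] If $|\rho-\rho(y)|\leq\e^{-Mh}$ on $[y,y+h]$, then $f(t_1)\geq\gamma(y+h)$.
\item[(ii)] If $|\rho(y)|\geq2Mh+2$, then $f(t_2)\geq\gamma(y+h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to show that neither endpoint passes the trial point between $y$ and $y+h$. Let $z=\e^{-Mh}$. Since $\ell'\geq-M\ell$, the two endpoints together travel at most $(1-z)\ell(y)$.

In case (i), the shares $u/(u+v)$ and $v/(u+v)$ of this motion are at most $\e^z$ times their initial values. The claim follows from $\e^z(1-z)\leq1$.

In case (ii), assume by symmetry that $\rho(y)=-s<0$. Then $t_2=a(y)+w\ell(y)$ with $\frac12\e^{-s/2}\leq w\leq\e^{-s/2}\leq z$. So $b$ travels at most $(1-w)\ell(y)$. The share of $a$ in the motion is at most $\e^{-s+Mh}\leq\e^{-s/2-1}\leq w$, so $a$ travels at most $w\ell(y)$.
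\end{proof}

The second lemma shows that $\rho$ is almost affine in suitable logarithmic coordinates, so one of the two cases nearly always applies. Its proof is given in Appendix~\ref{apdx:classes}.

\begin{lemma}
\label{lem:classes}
There is $M=O(N^2)$, with $M\geq16$, such that the levels $\gamma_k<f_*$ can be divided into $O(N^4)$ classes with the following property. For each class with more than one member, there are $Y\leq L$ and a parametrization $\gamma:[0,Y+\frac18]\to[\gamma_0,f_*)$ as above such that
\begin{enumerate}
\item[(i)] the class lies in $\gamma([0,Y])$, and \eqref{eq:regular} holds on $[0,Y+\frac18]$;
\item[(ii)] for some real $\kappa$, with either $\kappa=0$ or $|\kappa|\geq1/M$,
\[
|\rho'(y)-\kappa|\leq\e^{-\Delta(y)/(2M)}\qquad\text{whenever}\quad\Delta(y):=\min\{y,Y-y\}\geq M^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Consider a class with more than one member. If $\kappa=0$ or $Y<2M^2$, set $y_0=0$. Otherwise $|\rho'|\geq1/M-\e^{-M/2}\geq1/(2M)$ on $[M^2,Y-M^2]$, and we let $y_0$ minimize $|\rho|$ on this interval. Then
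\begin{equation}
\label{eq:away}
|\rho(y)|\geq\frac{|y-y_0|}{2M}\qquad\text{for }y\in[M^2,Y-M^2].
\end{equation}
Let $E(y)=\dist(y,\{0,y_0,Y\})$, and suppose that the current level is $\gamma(y)$ with $y\in[0,Y]$.

Lemma~\ref{lem:step}(i) always applies with $h=1/(2M)$, because $\frac12\leq\e^{-1/2}$. So each step advances $y$ by at least $1/(2M)$, and $O(M^3)$ levels of the class have $E(y)<2M^2$.

Now let $E=E(y)\geq2M^2$ and $h=E/(8M^2)$. If $\kappa=0$, then $\Delta\geq E/2$ on $[y,y+h]$, so $\rho$ varies there by at most
\[
h\,\e^{-E/(4M)}=h\,\e^{-2Mh}\leq\e^{-Mh},
\]
and Lemma~\ref{lem:step}(i) applies. If $\kappa\neq0$, then \eqref{eq:away} gives $|\rho(y)|\geq E/(2M)\geq2Mh+2$, and Lemma~\ref{lem:step}(ii) applies. In both cases $y$ advances by at least $E/(8M^2)$.

The interval $[0,Y]$ splits into at most four pieces on which $E$ is affine with slope $\pm1$. Within a piece, each of these steps changes $\log E$ by at least $1/(16M^2)$, always in the same direction. Hence there are $O(M^2\log(2+Y))$ such steps. Summing over the $O(N^4)$ classes completes the proof.
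\end{proof}

\begin{remark}
One trial point of this kind is not enough. Consider any rule $t=a+w(\beta/\alpha)(b-a)$ with $w:(0,\infty)\to(0,1)$, and take $\delta_k=\delta$. If $w(s)\neq s/(1+s)$ for some $s$, let $f(t)=\min(t,-st)$. By homogeneity, the trial value at level $\gamma<0$ is $c\gamma$ for a fixed $c\in(0,1)$. Otherwise the rule is $t_1$, and we let $f(t)=\min(t,1/t)$ on $(0,\infty)$, with $\mu_0=0$. Then $t_1=2\gamma/(1+\gamma^2)$, so $\gamma_{k+1}\leq2\gamma_k+\delta$. Either way, $\Omega(L)$ steps are needed on a function of degree at most three.
\end{remark}

\section{Complexity of eigenvalue maximization in applications}

Let $H$ be as in \eqref{eq:family}, of size $s\times s$. Every eigenvalue $\gamma$ of $H(t)$ satisfies
\[
\det\begin{bmatrix}tI-T&-V\\-U&\gamma I-H_0\end{bmatrix}=0.
\]
The real part of this polynomial contains the term $t^d\gamma^s$. Thus every ordered eigenvalue of $H$, and its negative, has degree at most $d+s$.

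\subsection{The $\Hinf$ norm}

Let $G(\lambda)=C(\lambda I-A)^{-1}B+D$ be the transfer matrix of a stable system of order $n$, with $m$ inputs and $p$ outputs. Its $\Hinf$ norm $\|G\|_\infty$ is the supremum of
\[
f(t)=\smax(G(\ii t))=\lmax\begin{bmatrix}0&G(\ii t)\\G(\ii t)^*&0\end{bmatrix},
\]
and the family on the right has order $2n$. The larger of $\smax(D)$ and the largest Hankel singular value is a starting value satisfying \cite{BBK89}
\begin{equation}
\label{eq:start}
\smax(D)\leq\mu_0\leq\|G\|_\infty\leq(2n+1)\mu_0.
\end{equation}
For $G\neq0$, \eqref{eq:start} implies our compactness assumption, and $L\leq\log_2(2+2n/\eps)$ for relative tolerance $\eps$. Theorems~\ref{thm:upper}, \ref{thm:example} and \ref{thm:two} now give the following.

\begin{corollary}
Let $n\geq10$ and $0<\eps\leq(10n)^{-2}$. Over all nonzero stable systems of order at most $n$ and all starting values satisfying \eqref{eq:start}, the worst-case number of steps is $\Theta(n\log(1/\eps))$, both for the midpoint iteration and for the cubic interpolation iteration. The two-point iteration takes $O(N^8(N^2+\log\log(1/\eps)))$ steps, where $N=2n+m+p$.
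\end{corollary}

These bounds do not depend on damping, on gaps between singular values, or on the curvature at the peak.

We next allow any deterministic method that is given $n$, $m$ and $\smax(D)$ and learns about $G$ only through \emph{queries} of two kinds. A level-set query returns $\{f>\gamma\}$ and $\{f=\gamma\}$ for a chosen $\gamma$. An evaluation returns $f,f',\ldots,f^{(j-1)}$ at a chosen point, where they exist, and counts as $j$ queries. This covers bisection, the iterations above, and their combination with local optimization of $f$. It does not cover methods that use the matrices $G(\ii t)$ themselves, or the Hamiltonian eigenvalues off the imaginary axis. We defer the proof of the next theorem to Appendix~\ref{apdx:all}.

\begin{theorem}
\label{thm:all}
Let $n\geq4$. Suppose that such a method returns $\|G\|_\infty$ with error at most $\delta$ for all real stable systems of order at most $n$, with $m$ inputs and $m+1$ outputs, that satisfy $1\leq\smax(D)\leq\|G\|_\infty\leq2$. Then on one of these systems it makes either more than $m$ queries in all, or more than
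\[
\min\{n/2-2,\ \log_2(1/\delta)-3\}
\]
level-set queries.
\end{theorem}

\begin{corollary}
Let $n\geq10$ and $\delta\leq2^{-6}$. Consider the methods that solve the problem of Theorem~\ref{thm:all} for every $m$, with a total number of queries bounded in terms of $n$ and $\delta$ alone. The least worst-case number of level sets among them is $\Theta(\min\{n,\log(1/\delta)\})$.
\end{corollary}
\begin{proof}
For the lower bound, take $m$ larger than the bound on the number of queries. Bisection uses $O(\log(1/\delta))$ level sets. The iteration of Theorem~\ref{thm:upper}, with $\mu_0=\smax(D)$, $\delta_k=\delta$ and $K=\lceil2+1/\delta\rceil\geq2^L$, uses $O(n)$ of them. Each has at most $2n$ endpoints, so $O(n^2K)$ evaluations suffice.
\end{proof}

In this model, therefore, no fixed budget of evaluations improves the worst case of bisection by more than a few level sets until the number of bits is of order $n$. It also follows that the bound in Theorem~\ref{thm:two} cannot be replaced by $O(1+\log L)$ with an absolute constant.

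\subsection{The numerical radius}

The numerical radius of $A\in\C^{n\times n}$ is the maximum over $\theta$ of the largest eigenvalue of $\frac12(\e^{\ii\theta}A+\e^{-\ii\theta}A^*)$. Substituting $\theta=\pi+2\arctan t$ gives a rational Hermitian family of order $2n$, and we take for $\mu_0$ the value at $\theta=0$. The level sets are those computed in \cite{MO05,Mit20}. By Theorem~\ref{thm:two} with $N=3n$, the two-point iteration in the variable $t$ takes $O(n^8(n^2+\log L))$ steps for every $A$.

\subsection{Eigenvalue functions that are nonsmooth at their optimizers}

Computing the inner numerical radius requires \emph{minimizing} the same largest eigenvalue, and there may be a kink at the minimizer. Kangal and Mengi \cite{KM18} describe a level-set method for this problem and analyze local rates of other algorithms in the nonsmooth case. The regularity theorem of \cite{BB90,MO21} says nothing about such points. Theorem~\ref{thm:two} applies unchanged to $-\lmax\circ H$. More generally, it applies to maximizing or minimizing any ordered eigenvalue of a rational Hermitian family, starting from the value at $t=\infty$.

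\section{Concluding remarks}

The regularity of the largest eigenvalue at global maximizers has a uniform version for rational families. It yields a bound of $O(nL)$ steps for the standard $\Hinf$ norm algorithm, and for small tolerances this bound is attained. A rate that is superlinear uniformly in the data comes from the choice of trial points: with the two means \eqref{eq:points}, it holds for every continuous semialgebraic function whose initial upper level set is compact.

We have not tried to optimize the powers of $N$ in Theorem~\ref{thm:two}. As it stands, that bound improves on bisection only at very high accuracy, and we have not studied rounding errors or practical performance. Our analysis also does not cover criss-cross methods for pseudospectra, whose cross-sections need not be upper level sets of a continuous function.

\appendix

\section{Proof of Lemma~\ref{lem:classes}}
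\label{apdx:classes}

We cut the range of levels into pieces on which the relevant algebraic functions are almost monomials. This idea underlies the preparation theorem of Lion and Rolin \cite{LR97} and the complex cells of Binyamini and Novikov \cite{BN19}. We give a direct argument in order to keep track of the constants.

\medskip\noindent\emph{Singular levels.}
Remove from $P$ all repeated factors and all factors that depend only on $t$. By continuity, $P(t,f(t))=0$ still holds. Also remove the factors that depend only on $\gamma$, and put their zeros in a set $\Sigma\subset\C$. Now $P$ is coprime to both $P_t$ and $P_\gamma$. Add to $\Sigma$ the zeros of the leading coefficient of $P(\cdot,\gamma)$, and the $\gamma$-coordinates of the complex solutions of $P=P_t=0$ and of $P=P_\gamma=0$. By B\'ezout's theorem, $|\Sigma|=O(N^2)$.

If $f(t)\notin\Sigma$, the implicit function theorem shows that $f$ is analytic near $t$ with $f'(t)\neq0$. Hence $f_*\in\Sigma$. Moreover, on $[\gamma_0,f_*)\setminus\Sigma$, the endpoints $a$ and $b$ are analytic in $\gamma$, with $da/d\gamma>0>db/d\gamma$. They are simple roots of $P(\cdot,\gamma)$, so they continue analytically along all paths in $\C\setminus\Sigma$, with nonzero derivatives.

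\medskip\noindent\emph{A distortion bound.}
Every such branch $t(\gamma)$ satisfies
\begin{equation}
\label{eq:bloch}
\Bigl|\frac{t''(\gamma)}{t'(\gamma)}\Bigr|\leq\frac{C_0N^2}{\dist(\gamma,\Sigma)},
\end{equation}
with $C_0$ an absolute constant. To see this, consider the disk about $\gamma$ of radius $\dist(\gamma,\Sigma)$. On it, the branch lies on one irreducible component of $P=0$. Applying B\'ezout's theorem to this component and $P_\gamma+cP_t$ shows that $t'$ is either constant or takes each value $c$ at most $N^2$ times. So the image of $\log t'$ contains no disk of radius greater than $\pi N^2$. Bloch's theorem states that the image of a disk of radius $r$ under a holomorphic map contains a disk of radius $c_0r$ times the modulus of the derivative at the center, where $c_0>0$ is absolute. This gives \eqref{eq:bloch}. We set $M=\max\{16,\,N^2,\,2+4C_0N^2\}$.

\medskip\noindent\emph{The classes.}
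Let $\Sigma_0$ be the set of real parts of the points of $\Sigma$. At most $2|\Sigma|$ levels lie at distance less than $\delta$ from $\Sigma_0$; make each of them a class. Classify every other level $\gamma_k$ by a nearest point $c\in\Sigma_0$, by the sign of $\gamma_k-c$, and by the position of $|\gamma_k-c|$ among the numbers $|\zeta-c|$, $\zeta\in\Sigma$. Equality with one of these numbers counts as a separate position. This gives $O(|\Sigma|^2)=O(N^4)$ classes.

For a class with more than one member, let $r_1<r_2$ be the extreme values of $|\gamma_k-c|$. The annulus $r_1\leq|\gamma-c|\leq r_2$ does not meet $\Sigma$. Since $r_1\geq\delta$ and $r_2-r_1\leq f_*-\mu_0$, we have $Y:=\log(r_2/r_1)\leq L$. According to the sign of $\gamma_k-c$, put
\[
\gamma(y)=c+r_1\e^y\qquad\text{or}\qquad\gamma(y)=c-r_2\e^{-y}.
\]

\medskip\noindent\emph{Proof of (i).}
For $y\in[0,Y]$, the point $c$ is nearest to $\gamma(y)$ in $\Sigma_0$, so $\dist(\gamma,\Sigma)\geq|\gamma-c|$. By the triangle inequality,
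\begin{equation}
\label{eq:half}
\dist(\gamma(y),\Sigma)\geq\tfrac12|\gamma(y)-c|
\end{equation}
on $[0,Y+\frac14]$. In particular, $\gamma(y)<f_*$ there. Since $|\gamma'(y)|=|\gamma(y)-c|$, \eqref{eq:bloch} and \eqref{eq:half} bound $|(\log u)'|$ and $|(\log v)'|$ by $1+2C_0N^2\leq M/2$. Thus $|\rho'|\leq M$, and for $y\leq Y+\frac18$,
\[
\ell(y)\geq\int_y^{y+2/M}(u+v)\geq\bigl(u(y)+v(y)\bigr)\int_0^{2/M}\e^{-Ms/2}\,ds\geq\frac{u(y)+v(y)}M.
\]

\medskip\noindent\emph{Proof of (ii).}
We may assume that $Y\geq2M^2$. The functions $a$, $b$ and $\rho$ extend holomorphically to the strip $0<\operatorname{Re}y<Y$, which $\gamma$ maps into the annulus. One turn around the annulus permutes the at most $N$ roots of $P(\cdot,\gamma)$. So $a$ and $b$, and hence $\e^\rho$ and $\rho'$, have a common period $2\pi\ii q$, where $1\leq q\leq N^2\leq M$ is an integer. Write
\[
\rho'(y)=\kappa+\sum_{j\neq0}c_j\e^{jy/q}.
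\]
Integrating over a period gives $2\pi\ii q\kappa\in2\pi\ii\mathbb{Z}$. So $\kappa$ is real, and either $\kappa=0$ or $|\kappa|\geq1/M$.

Inequality \eqref{eq:half} also holds for $1\leq\operatorname{Re}y\leq Y-1$, because the annulus does not meet $\Sigma$. So $|\rho'|\leq M$ on this smaller strip. Cauchy's estimates on its two boundary lines give $|c_j\e^{jy/q}|\leq M\e^{-|j|(\Delta(y)-1)/M}$ for real $y\in[1,Y-1]$. For $\Delta=\Delta(y)\geq M^2$, we conclude that
\[
|\rho'(y)-\kappa|\leq\frac{2M}{\e^{(\Delta-1)/M}-1}\leq5M\e^{-\Delta/M}\leq\e^{-\Delta/(2M)},
\]
where the last step uses $M\geq16$. \qed

\section{Proof of Theorem~\ref{thm:all}}
\label{apdx:all}

We use a resisting oracle, as in \cite{NY83}. The difficulty is to add a peak without changing any earlier answer, at the cost of only two states.

\medskip\noindent\emph{A family of systems.}
Let $c_i=(i-1)/m$ for $i=1,\ldots,m$. Call
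\[
F(w,z)=\sum_{i=1}^m\frac{\varphi_i(w)}{z-c_i}
\]
\emph{admissible of order $\nu$} if the following hold. The $\varphi_i$ are real rational functions, finite and positive on $[0,\infty]$. They have a common denominator $Q$ of degree $\nu$ that is positive on $[0,\infty)$. Finally, $F(w,2)>1$ on $[0,\infty]$. Let $h(w)>2$ be the root of $F(w,\cdot)=1$ in $(2,\infty)$. It is unique and analytic in $w$, because $F_z<0$. Write $h_*=\sup h$.

By spectral factorization, $\varphi_i(t^2)=|g_i(\ii t)|^2$, where the $g_i$ are real and proper with a common stable denominator of degree $\nu$. The row $g=(g_1,\ldots,g_m)$ has a realization of order $\nu$, and so does
\[
G=\begin{bmatrix}\diag(\sqrt{c_1},\ldots,\sqrt{c_m})\\g\end{bmatrix}.
\]
The equation $F=1$ is the secular equation of $G^*G=\diag(c_i)+g^*g$. Hence $f(t)^2=h(t^2)$. We describe a level $\gamma\geq0$ by $z=\gamma^2$.

\begin{lemma}
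\label{lem:raise}
Let $F$ be admissible of order $\nu$, and let $h_*\leq z_1<z_2$. Suppose that at most $m$ queries have been answered according to $F$, and that every queried level satisfies $z<h_*$ or $z\geq z_2$. If there has been a query, suppose also that $h$ is not constant. Then there is an admissible $\tilde F$ of order $\nu+2$ that gives the same answers and satisfies $\tilde h(\infty)=h(\infty)$ and $z_1<\tilde h_*<z_2$.
\end{lemma}
\begin{proof}
Form a multiset $\mathcal Z$ from the queried levels $z>2$ and the values of $h$ at the evaluation points, where an evaluation that counts as $j$ queries contributes multiplicity $j$. Choose $w_0>0$ such that $h(w_0)\notin\mathcal Z$ and $h(w_0)$ exceeds every queried level below $h_*$. Add points of $(2,\infty)\setminus\{h(w_0)\}$ to $\mathcal Z$ until it has $m$ elements. Fix $z_3\in(z_1,z_2)$, and put
\[
\xi=z_3\bigl(1-F(w_0,z_3)\bigr)>0,\qquad\Gamma(z)=\frac{\xi}{z\,(F(w_0,z)-1)}.
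\]

The functions $1/(z-c_i)$ span the polynomials of degree less than $m$ divided by $\prod_i(z-c_i)$. So for each $w$ there is a unique $J(w,z)=\sum_ie_i(w)/(z-c_i)$ that interpolates $\Gamma(z)(F(w,z)-1)$ on $\mathcal Z$, with multiplicities. Each $e_i$ is a linear combination of $1,\varphi_1,\ldots,\varphi_m$. Since $c_1=0$, uniqueness gives $J(w_0,z)=\xi/z$. Define
\[
\tilde F=F+S_\eta J,\qquad\text{where}\quad S_\eta(w)=\frac{\eta^2}{(w-w_0)^2+\eta^2}.
\]

As $\eta\to0$, we have $S_\eta(w)(e_i(w)-e_i(w_0))\to0$ uniformly on $[0,\infty]$. Hence $\tilde F$ is admissible of order $\nu+2$ for small $\eta$, and $\tilde F=F+S_\eta\xi/z+o(1)$ uniformly for $z\geq2$. Clearly $\tilde h(\infty)=h(\infty)$ and $\tilde h(w_0)=z_3$. Moreover, $\sup_w\tilde F(w,z_2)<1$ for small $\eta$. Near $w_0$ this follows from $F(w_0,z_2)+\xi/z_2<1$, and elsewhere from $\sup_wF(w,z_2)<1$ and $S_\eta\to0$. Thus $z_3\leq\tilde h_*<z_2$.

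It remains to check the answers. On $\mathcal Z$, with multiplicities,
\begin{equation}
\label{eq:factor}
\tilde F-1=(F-1)(1+S_\eta\Gamma).
\end{equation}
At a queried level $2<z<h(w_0)$ we have $\Gamma(z)>0$. At a queried level $z\geq z_2$ we have $-1<\Gamma(z)<0$. In both cases the last factor of \eqref{eq:factor} is positive for all $w$, so the level set is unchanged. Levels $z\leq2$ lie below both $h$ and $\tilde h$.

For an evaluation at $w_1=t^2$ that counts as $j$ queries, substituting $z=h(w)$ in \eqref{eq:factor} gives $\tilde F(w,h(w))-1=O(|w-w_1|^j)$. Since $\tilde F_z<0$, it follows that $\tilde h(w)-h(w)=O(|w-w_1|^j)$. So the value of $f$ and its first $j-1$ derivatives are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Start with constants $\varphi_i$ for which $h\equiv\frac52$, and apply Lemma~\ref{lem:raise} once to obtain $\frac52<h_*<3$. From now on $h$ is not constant, and $\smax(D)^2=\frac52$. We maintain a number $\bar z>h_*$, initially $4$, such that no queried level lies in $[h_*,\bar z)$.

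Evaluations are answered according to the current $F$. When a level $z$ is queried, let $z_2=\frac12(h_*+\bar z)$. If $z\geq z_2$, replace $\bar z$ by $\min\{\bar z,z\}$. Otherwise, apply Lemma~\ref{lem:raise} with $z_1=\max\{z,h_*\}$. Then answer according to the current $F$. After $k$ level-set queries, the order is at most $2k+2$ and $\bar z-h_*>2^{-k}$.

If the method is about to exceed $m$ queries, or $n/2-2$ level-set queries, the current system proves the theorem. Otherwise it stops after $k\leq n/2-2$ level-set queries. One more application of Lemma~\ref{lem:raise}, with $z_1=h_*+2^{-k}$ and $z_2=\bar z$, gives a second system of order at most $n$ with the same answers. The squared norms of the two systems are below $4$ and differ by more than $2^{-k}$, so the norms differ by more than $2^{-k-2}$. The method returns the same value for both. Hence $2\delta>2^{-k-2}$, that is, $k>\log_2(1/\delta)-3$.
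\end{proof}

\end{document}
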